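\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\odec}{\textsf{\upshape o-dec}}
\newcommand{\est}{\mathsf{est}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\OptEst}{\mathbf{OptEst}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Estimation in Model-Free Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
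We study reinforcement learning with a Bellman complete class of value functions. \citet{fgqrs} bound the regret for this problem by the optimistic Decision-Estimation Coefficient (DEC) plus the squared Bellman error of an online estimator. In this paper, we determine the optimal estimation error for every growth rate of the metric entropy, up to logarithmic factors and the horizon. It can be polynomially larger than the error of regression, and no algorithm avoids this cost. With entropy $r^{-\beta}$ and optimistic DEC at most $d/\gamma$, the minimax regret is of order $\sqrt d\,T^{(\beta+1)/(\beta+2)}$ for $\beta\le2$ and $\sqrt d\,T^{1-1/(2\beta)}$ for $\beta\ge2$. Bandits and deterministic systems attain the first rate for all $\beta$. For a finite class $\cQ$, the minimax regret is of order $\log|\cQ|\cdot\sqrt{dT}$. The lower bounds hold in fixed MDPs with horizon three and a single initial state.
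\end{abstract}

\section{Introduction}

General theories of interactive learning split regret into a cost of exploration and a cost of supervised estimation. The Decision-Estimation Coefficient (DEC) of \citet{fkqr} provides such a split for a wide range of problems, but requires estimating an entire model. Using the optimistic estimation technique of \citet{zhang}, \citet{fgqrs} showed that it suffices to estimate a value function.

Under Bellman completeness, every Bellman backup is a well-specified regression problem. One may therefore expect value estimation to cost the same as regression, namely $\log|\cQ|$ for a finite class $\cQ$. The known online estimators pay $\log^2|\cQ|$ \citep{az,fgqrs,lwz}, and for rich classes a loss of this kind changes the exponent of $T$ in the regret. We ask how much of the loss can be recovered, by a better estimator or by any other algorithm.

\paragraph{Contributions.} We show that part of the loss can be recovered and that the rest is unavoidable.
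\begin{itemize}
\item We find the optimal error for optimistic estimation under any bound $\cE(\cdot)$ on the metric entropy. The classical tradeoff $T\alpha^2+\cE(\alpha)$ for regression becomes
\[
T\alpha^2+\cE(\alpha)\cdot\sup_{r\in[\alpha,1]}r^2\cE(r).
\]
\item We prove matching regret lower bounds, valid for all algorithms, for finite classes and for classes with polynomial entropy. Once the entropy exponent exceeds two, model-free reinforcement learning is polynomially harder than a bandit problem with the same entropy and optimistic DEC.
\item We give an estimator that attains these rates, so that the reduction of \citet{fgqrs} is minimax optimal in both cases. It uses a separate timescale for each scale of the class.
\end{itemize}
Section~\ref{sec:main} states the results and describes the hard instances and the estimator. Section~\ref{sec:discussion} traces the gap to stochastic transitions and discusses the scope of the results. Proofs are in the appendix.

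\subsection{Problem Setting}

A learner interacts for $T\ge2$ episodes with a fixed Markov decision process (MDP) $M^\star$ from a known class $\cM$. All models share the horizon $H$ and the initial distribution $d_1$. Rewards are nonnegative and sum to at most one in each episode. In episode $t$, the learner draws a policy $\pi^t\sim p^t$ and observes the trajectory $(s_h^t,a_h^t,r_h^t)_{h\le H}$. With $f^M(\pi)$ denoting the value of $\pi$ in $M$ and $\pi_M$ an optimal policy, the regret is
\[
\Reg=\sum_{t=1}^T\E_{\pi\sim p^t}\big[f^{M^\star}(\pi_{M^\star})-f^{M^\star}(\pi)\big].
\]
The learner has a class $\cQ=\cQ_1\times\dots\times\cQ_H$ of $[0,1]$-valued state-action value functions. We set $\cQ_{H+1}=\{0\}$ and $[\cT^M_hg](s,a)=\E^M[r_h+\max_{a'}g(s_{h+1},a')\mid s_h=s,a_h=a]$.

\begin{assumption}[Completeness]\label{ass:complete}
For all $M\in\cM$, $h\le H$ and $g\in\cQ_{h+1}$, we have $\cT_h^Mg\in\cQ_h$.
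\end{assumption}

We call a pair $(\cM,\cQ)$ satisfying Assumption~\ref{ass:complete} an \emph{instance}. By backward induction, $\cQ$ contains the optimal value function of every $M\in\cM$.

Let $N(\cQ,r)$ be the least number of closed balls of radius $r$, centered in $\cQ$, that cover $\cQ$ in the norm $\|Q\|=\max_h\|Q_h\|_\infty$. A \emph{profile} is a nonincreasing function $\cE:(0,1]\to[1,\infty)$. An instance has \emph{entropy at most $\cE$} if $\log N(\cQ,r)\le\cE(r)$ for all $r\in(0,1]$.

\paragraph{Additional notation.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\widetilde\Theta$ also hides powers of $\log T$. For binary strings, $u\preceq j$ means that $u$ is a prefix of $j$.

\subsection{Background: Optimistic Estimation-to-Decisions}

For $Q\in\cQ$, define the predicted value $V(Q)=\E_{s\sim d_1}\max_aQ_1(s,a)$ and the squared Bellman error
\[
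D^\pi(Q\,\|\,M)=\sum_{h=1}^H\E^{M,\pi}\big[(Q_h-\cT^M_hQ_{h+1})^2(s_h,a_h)\big].
\]
Before each episode, an \emph{estimator} outputs $\mu^t\in\Delta(\cQ)$, and a \emph{decision rule} then chooses $p^t$ from $\mu^t$ and the history. For $\gamma>0$, the optimistic estimation error and the optimistic DEC are
\begin{align*}
\OptEst_\gamma&=\sum_{t=1}^T\E_{\pi\sim p^t}\E_{Q\sim\mu^t}\Big[D^\pi(Q\,\|\,M^\star)+\gamma^{-1}\big(f^{M^\star}(\pi_{M^\star})-V(Q)\big)\Big],\\
\odec_\gamma&=\sup_{\mu\in\Delta(\cQ)}\inf_p\sup_{M\in\cM}\E_{\pi\sim p}\E_{Q\sim\mu}\big[V(Q)-f^M(\pi)-\gamma D^\pi(Q\,\|\,M)\big].
\end{align*}
The algorithm \textsf{E2D.Opt} takes $p^t$ to be the minimizer above for $\mu=\mu^t$. If the infimum is not attained, a $1/T$-approximate minimizer adds at most one to the regret.

\begin{theorem}[\citealp{fgqrs}, Theorem 2.1]\label{thm:source}
If $\OptEst_\gamma\le B$ with probability at least $1-\delta$, then with the same probability \textsf{E2D.Opt} has $\Reg\le T\cdot\odec_\gamma+\gamma B$.
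\end{theorem}

\paragraph{Known estimation bounds.} Proposition 2.3 of \citet{fgqrs} adapts the two-timescale method of \citet{az}. Its bound is at least of order $\log^2|\cQ|$ and has further terms that grow with $T$. \citet[Section 4.2.2]{lwz} remove the growing terms in a related framework and obtain error $\log^2|\cQ|$. Both bounds are for finite classes. Replacing $\cQ$ by an $\alpha$-cover, at an approximation cost of $T\alpha^2$, would give $T\alpha^2+\cE(\alpha)^2$. For $\cE(r)=r^{-\beta}$ this is $T^{\beta/(\beta+1)}$ at best, compared with $T^{\beta/(\beta+2)}$ for well-specified regression.

\section{Optimal Rates for Model-Free Estimation and Regret}\label{sec:main}

\subsection{Main Result}

For a profile $\cE$, define
\[
\Psi(\alpha)=\sup_{r\in[\alpha,1]}r^2\cE(r),\qquad
\est_T(\cE)=\min\Big\{T,\ \inf_{\alpha\in(0,1]}\big[T\alpha^2+\cE(\alpha)\Psi(\alpha)\big]\Big\}.
\]

\begin{theorem}[Lower bound for estimation]\label{thm:lower}
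For every profile $\cE$, $T\ge2$ and $H\ge3$, there are an instance with entropy at most $\cE$ and a decision rule such that, for every estimator and every $\gamma>0$,
\[
\max_{M^\star\in\cM}\E[\OptEst_\gamma]\gtrsim \est_T(\cE)/\log T.
\]
\end{theorem}

\begin{theorem}[Upper bound for estimation]\label{thm:upper}
For every instance with entropy at most $\cE$, every $\gamma\ge1$ and every $\delta\in(0,1)$, there is an estimator such that, for every $M^\star\in\cM$ and every decision rule, with probability at least $1-\delta$,
\[
\OptEst_\gamma\lesssim H\cdot\est_T(\cE)\cdot\log^5(T)\log(HT/\delta).
\]
\end{theorem}

In the hard instances, all hypotheses predict the correct optimal value. The lower bound therefore also applies to estimation without optimism. For $\cE(r)=r^{-\beta}$, we have $\Psi(\alpha)=\max\{1,\alpha^{2-\beta}\}$, so
\begin{equation}\label{eq:rates}
\est_T(\cE)\asymp\begin{cases}T^{\beta/(\beta+2)},&\beta\le2,\\ T^{1-1/\beta},&\beta\ge2.\end{cases}
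\end{equation}
This is polynomially smaller than $T^{\beta/(\beta+1)}$ for every $\beta>0$. It is polynomially larger than the regression rate exactly when $\beta>2$.

\subsection{Application to Minimax Regret}

A lower bound for estimation does not by itself limit other algorithms, since a learner chooses its own data. We next show that this freedom does not help. Let
\[
\mathfrak R_T(\cE,d)=\sup_{(\cM,\cQ)}\ \inf_{\text{algorithms}}\ \sup_{M^\star\in\cM}\E[\Reg],
\]
where the first supremum is over horizon-$H$ instances that have entropy at most $\cE$ and satisfy $\odec_\gamma\le d/\gamma$ for all $\gamma>0$. For $d\ge1$, Theorems~\ref{thm:source} and~\ref{thm:upper} give
\begin{equation}\label{eq:regupper}
\mathfrak R_T(\cE,d)\lesssim\sqrt{dHT\cdot\est_T(\cE)}\,\log^3(HT).
\end{equation}

\begin{theorem}[Polynomial entropy]\label{thm:poly}
Fix $\beta>0$ and $H\ge3$, and let $\cE(r)=r^{-\beta}$. Uniformly over $d\ge9$, as $T\to\infty$,
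\[
\mathfrak R_T(\cE,d)=\widetilde\Theta\Big(\min\big\{T,\sqrt d\,T^{\zeta(\beta)}\big\}\Big),\qquad
\zeta(\beta)=\max\Big\{\frac{\beta+1}{\beta+2},\ 1-\frac1{2\beta}\Big\}.
\]
\end{theorem}

\begin{theorem}[Finite classes]\label{thm:finite}
Let $N$ exceed an absolute constant, let $1\le d\le N^{1/40}$, and let $T\ge d\log^2N$. There is an instance with $H=3$, $|\cQ|\le N$ and $\odec_\gamma\le d/\gamma$ for all $\gamma>0$, on which every algorithm has
\[
\max_{M^\star\in\cM}\E[\Reg]\gtrsim\log N\cdot\sqrt{dT}.
\]
On the same instance, there is a decision rule under which every estimator has $\max_{M^\star}\E[\OptEst_\gamma]\gtrsim\log^2N$.
\end{theorem}

Theorem~\ref{thm:finite} matches \eqref{eq:regupper} up to powers of $\log T$. It shows that the squared logarithm in Proposition 2.3 of \citet{fgqrs} is necessary. It also shows that no algorithm guarantees regret $O(T\cdot\odec_\gamma+\gamma\log|\cQ|)$ under completeness.

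\subsection{The Hard Instances}\label{sec:hard}

The optimal value function is indexed by a hidden string $\theta$ of length $L$. Each wrong hypothesis has a large Bellman error, but the sign of this error is masked by a parity function with its own $m$-bit key. The error is invisible until the key has been learned. Testing a string $i$ gives information only about hypotheses that leave $\theta$ no later than $i$ does. The learner must therefore learn fresh keys at each of about $L$ successive levels, and the two entropies $L$ and $m$ multiply.

\paragraph{Parameters.} Fix positive integers $L,\ell,m$ with $\ell\le L/2$. Fix $\eps,\rho\in(0,1]$, $q\in(0,1/4]$ and $\Delta\in[0,1/4]$. Let $\Theta=\{0,1\}^L$, and write $j\sim j'$ if $j,j'\in\Theta$ agree in their last $\ell$ bits. The \emph{depth} $k_\theta(j)$ is the length of the longest common prefix of $j$ and $\theta$. Let $\cK=\mathbb F_2^m\setminus\{0\}$ be the set of keys, and let $\chi_\kappa(x)=(-1)^{\langle\kappa,x\rangle}$.

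\paragraph{Models.} There is a model $M_{\theta,K}$ for each $\theta\in\Theta$ and each $K=(K_j)_{j\in\Theta}\in\cK^\Theta$. The horizon is three, the initial state is fixed, and the action set is $\Theta\times\cK$.
\begin{enumerate}
\item At layer 1, the action $(i,\kappa)$ leads to one of three kinds of state.
\begin{itemize}
\item With probability $1-2q$, it leads to the \emph{idle state} $\bot$.
\item With probability $q$, it leads to a \emph{test state} $(i,x)$, with $x$ uniform on $\mathbb F_2^m$.
\item With probability $q$, it leads to a \emph{door state} $v\in\{0,1\}^{\le L}$. Here $v=\theta_{1:k_\theta(i)+1}$ if $i\ne\theta$ and $\kappa=K_i$. Otherwise $v$ is the empty string.
\end{itemize}
\item At layer 2, the action is ignored, and idle and door states are unchanged. A test state $(i,x)$ leads to a \emph{signal state} $y\in\{0,1\}^\Theta$ whose coordinates are independent, with
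\[
\Prob(y_j=1)=\tfrac12\big(1+\rho\,\chi_{K_j}(x)\,\one{j\ne\theta,\ k_\theta(j)\le k_\theta(i)}\big).
\]
\item At layer 3, only the first component $b\in\Theta$ of the action matters. The reward has mean $f_\theta(s,b)$, where for $j\in\Theta$,
\begin{gather*}
f_j(\bot,b)=\tfrac12+\Delta\one{b\sim j},\qquad f_j(y,b)=\eps\,y_j\one{b=j},\\
f_j(v,b)=\eps\,\one{v\text{ is a prefix of both or of neither of }b,j}.
\end{gather*}
The reward is Bernoulli at $\bot$ and deterministic elsewhere. Earlier layers give no reward.
\end{enumerate}

\paragraph{Value functions.} Let $\cQ_3=\{f_j:j\in\Theta\}$. The class $\cQ_2$ consists of a function $g_0$ and functions $g_{u,\kappa}$ for $u\in\{0,1\}^{<L}$ and $\kappa\in\cK$. Each equals $\frac12+\Delta$ at $\bot$ and $\eps$ at door states. At test states,
\[
g_0(i,x)=\tfrac\eps2,\qquad g_{u,\kappa}(i,x)=\tfrac\eps2\big(1+\rho\,\chi_\kappa(x)\one{u\preceq i}\big).
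\]
The class $\cQ_1$ contains only the constant $V^\star=(1-2q)(\frac12+\Delta)+\frac32q\eps$.

The doors are needed because $\cQ$ is a product class. A hypothesis can pair a wrong $f_j$ with its correct backup, and then it has no error at test states. Such a hypothesis contains the key $K_j$, so it tells the learner how to open a door behind which $f_j$ is refuted.

For $Q=(V^\star,g,f_j)$, let $\pi^Q$ play $(j,\kappa)$ at every layer, where $\kappa$ is the key of $g$ (any fixed key if $g=g_0$). This policy is greedy for $Q$. Let $p_\mu$ be the law of $\pi^Q$ for $Q\sim\mu$, which is posterior sampling with this choice of greedy policies.

\begin{proposition}[Keyed instance]\label{prop:keyed}
Let $\sigma^2=q\eps^2\rho^2$.
\begin{enumerate}
\item Assumption~\ref{ass:complete} holds, and $\log_2N(\cQ,r)\le\ell\,\one{r<\Delta}+L\,\one{r<\eps}+(L+m)\one{r<\eps\rho}$.
\item For all $\gamma>0$, we have $\odec_\gamma\le4(\Delta+2q\eps)^2/(\gamma\sigma^2)$.
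\item Suppose that $m\ge8L$, $2^\ell\ge2^{13}(1+T\Delta^2+Tq)$ and $T\le Lm/(128q\rho^2)$. Then every algorithm has $\max_{M^\star}\E[\Reg]\ge\Delta T/4$. Under the rule $p^t=p_{\mu^t}$, every estimator has $\max_{M^\star}\E[\OptEst_\gamma]\ge\sigma^2T/64$.
\end{enumerate}
\end{proposition}

When the regression term dominates, we use a version of noisy binary search \citep{kk}. This is the Bernoulli bandit ($H=1$) with actions $\Theta$ in lexicographic order, mean reward $f_\theta$, and class $\cQ=\{f_j:j\in\Theta\}$, where now
\[
f_j(b)=\tfrac12+\lambda\one{b\le j}+\Delta\one{b\sim j}.
\]
We require $0<\lambda\le2^{-7}$, $\Delta\ge2\lambda$ and $\Delta+\lambda\le1/4$. Here $p_\mu$ plays $j$ for $f_j\sim\mu$.

\begin{proposition}[Threshold instance]\label{prop:threshold}
This instance has $\log_2N(\cQ,r)\le\ell\,\one{r<\Delta+\lambda}+L\,\one{r<\lambda}$ and $\odec_\gamma\le(\Delta+\lambda)^2/(\gamma\lambda^2)$. Suppose that $2^\ell\ge2^{13}(1+T\Delta^2)$ and $T\le2^{-18}L/\lambda^2$. Then every algorithm has $\max_{M^\star}\E[\Reg]\ge\Delta T/2$. Under the rule $p^t=p_{\mu^t}$, every estimator has $\max_{M^\star}\E[\OptEst_\gamma]\ge\lambda^2T/16$.
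\end{proposition}

Both instances extend to any larger horizon by adding layers with no reward and $\cQ_h=\{0\}$.

\subsection{A Multi-Timescale Estimator}\label{sec:alg}

The estimator learns the backup of every hypothesis by regression, and it may pay the regression error again each time it moves to a new hypothesis. We split each backup into increments at dyadic scales. An increment of size $r$ costs about $r^2\cE(\alpha)$ to learn, and we let the estimator move at scale $r$ only about $\cE(r)$ times. This gives the product in $\est_T$.

\paragraph{The tree.} Fix $\alpha=2^{-J}$ with $J\ge1$. For $0\le j\le J$, let $C_j\subseteq\cQ$ be a minimal $2^{-j}$-cover, and put $\cE_j=\cE(2^{-j})$. The disjoint union of these covers forms a tree. The single element of $C_0$ is the root, and each $u\in C_j$ with $j\ge1$ is assigned a parent $u^-\in C_{j-1}$ within distance $2^{1-j}$. We call the elements of $C_J$ leaves, and write $u[i]$ for the ancestor of $u$ at depth $i$. For each leaf $c$, choose $Q^c\in\cQ$ within distance $\alpha$ of $c$ that maximizes $V$ over this ball up to an error of $1/T$.

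\paragraph{Regression.} Let $z_h^t=(s^t_h,a^t_h)$. For each node $u\in C_j$ and layer $h$, define the target
\[
Y^t_{u,h}=\begin{cases}r_h^t+\max_au_{h+1}(s^t_{h+1},a),&j=0,\\ \max_au_{h+1}(s^t_{h+1},a)-\max_au^-_{h+1}(s^t_{h+1},a),&j\ge1.\end{cases}
\]
Then $|Y^t_{u,h}|\le2^{1-j}$. Over all $T$ episodes, we predict this target from $z_h^t$ using the fixed-share forecaster $\widehat\phi^t_{u,h}$ of Lemma~\ref{lem:regression}. Its experts are the functions $c_h$ and $c_h-c'_h$ for $c,c'\in C_J$, clipped to $[-2^{1-j},2^{1-j}]$. After episode $t$, the leaf $c$ receives the loss
\[
\widehat D_t(c)=\frac1H\sum_{h=1}^H\min\Big\{1,\Big(c_h(z_h^t)-\sum_{j=0}^J\widehat\phi^t_{c[j],h}(z^t_h)\Big)^2\Big\}.
\]

\paragraph{Runs.} For sufficiently large absolute constants $C_R$ and $C_U$, set
\begin{gather*}
\Lambda=\cE_J+\log(HT/\delta),\qquad S=T\alpha^2+\Lambda,\qquad\eta_j=\cE_j/(JS),\\
R=C_RJ^2S,\qquad U=C_UHJ^4\big(T\alpha^2+\Lambda\Psi(\alpha)\big).
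\end{gather*}
A \emph{run with threshold $v$} keeps the leaves with $V(Q^c)\ge v$, together with their ancestors. Each kept node of depth $j-1$ runs exponential weights over its kept children, with learning rate $\eta_j$ and uniform initial weights. The loss $\widehat D_t(u)$ of an internal node is the weighted average of its children's losses. The output $\mu^t$ is the law of $Q^c$, where $c$ is drawn by descending from the root according to the current weights. The run \emph{fails} as soon as its cumulative loss at the root exceeds $R$. If no leaf is kept, it fails immediately.

\paragraph{Optimism.} Start with $\bar v=1$ and width $\omega=1$, and repeat the following steps until $T$ episodes have been used.
\begin{enumerate}
\item Start a run with threshold $\bar v-\omega$, lasting at most $\lceil2\gamma U/\omega\rceil$ episodes.
\item If it fails, set $(\bar v,\omega)\gets(\bar v-\omega,2\omega)$. If it reaches its time limit without failing, set $\omega\gets\omega/2$.
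\end{enumerate}

\section{Understanding the Role of Stochastic Transitions}\label{sec:discussion}

\subsection{When Is Estimation Harder than Regression?}

The keyed instance hides each Bellman error in the randomness of the next state. This randomness is necessary for the gap.

\begin{proposition}\label{prop:det}
If all transitions are deterministic, which includes the case $H=1$, then Theorem~\ref{thm:upper} holds with $\Psi$ replaced by $1$. For such instances, Theorem~\ref{thm:poly} holds with exponent $(\beta+1)/(\beta+2)$ for every $\beta>0$ and $H\ge1$.
\end{proposition}

For example, at $\beta=4$ the minimax regret is of order $T^{5/6}$ with deterministic transitions and $T^{7/8}$ with stochastic ones. The obstacle is the double sampling problem: a single transition gives no unbiased estimate of the squared Bellman error. Completeness is the standard remedy when the data distribution is fixed \citep{asm}. Our results quantify the cost that remains when the distribution depends on what has been learned.

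The rates \eqref{eq:rates} coincide with those of \emph{misspecified} regression \citep{rs,rst}. In the worst case, then, online Bellman estimation pays the misspecified rate even though all of its regression problems are well specified.

\subsection{Scope of the Lower Bounds}

The hard classes are finite, depend on $T$, and have many actions. The regret lower bounds concern guarantees in terms of the optimistic DEC and the entropy. They do not rule out better rates for a particular smoothness class, or under a further assumption such as small Bellman eluder dimension \citep{jlm}. We determine the estimation error for all profiles, but the regret only for constant and polynomial ones. We have not optimized the dependence on $H$ or the logarithmic factors.

\appendix

\section{Additional Related Work}

\citet{lwz} introduce the Dig-DEC, which replaces optimism by information gain, and improve the regret of \citet{fgqrs} under completeness from $T^{2/3}$ to $\sqrt T$. Theirs is the best earlier bound of this type that we know. Our regret lower bounds hold for all algorithms, including theirs. The DEC lower bounds of \citet{fkqr} and \citet{fgh} capture the cost of exploration, and the estimation term in their upper bounds is linear in the entropy of the model class.

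Hiding a Bellman error in a mixture of models, and controlling the mixture by a second moment computation, is a known technique in offline lower bounds without completeness \citep{djl,fksx}. Under completeness, one hidden pattern can be learned at a cost of about $\log|\cQ|$. Our construction forces the learner to learn many patterns in sequence while keeping the optimistic DEC small.

The estimator builds on several known ideas. Learning backups in a fast inner loop and hypotheses in a slow outer loop is due to \citet{az}. We use algorithmic chaining and exponential weights on a tree of covers \citep{gg,cggg}, and distributions that move slowly at the top of a tree appear in \citet{klm}. The search for the threshold uses one-sided feedback, as in posted pricing \citep{kl}.

\section{Technical Tools}

\subsection{Online Learning}

We use two standard facts. First, consider exponential weights over $n$ experts, with learning rate $\eta$ and losses in $[0,1]$. If some expert has cumulative loss $A$, then the cumulative expected loss is at most
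\begin{equation}\label{eq:hedge}
\frac{\eta A+\log n}{1-e^{-\eta}}\le(1+\eta)\Big(A+\frac{\log n}\eta\Big)
\end{equation}
\citep{fs}. Second, for an adapted sequence $X_t\in[0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\textstyle\sum_t\E_{t-1}[X_t]\le2\sum_tX_t+2\log(1/\delta).
\end{equation}
This follows from $\E_{t-1}e^{-X_t}\le e^{-\E_{t-1}[X_t]/2}$ and Markov's inequality.

\begin{lemma}[Regression on all intervals]\label{lem:regression}
Let $(z_t,Y_t)_{t\le T}$ be such that $|Y_t|\le B$ and $Y_t$ has conditional mean $\phi(z_t)$ given the past and $z_t$. Let $\cG$ be a finite class of $[-B,B]$-valued functions containing some $g$ with $\|g-\phi\|_\infty\le a$. The fixed-share forecaster \citep{hw} ensures that, with probability at least $1-\delta$, for all intervals $I\subseteq\{1,\dots,T\}$,
\[
\sum_{t\in I}(\widehat\phi^t-\phi)^2(z_t)\le3a^2|I|+16B^2\log(e|\cG|T^3/\delta).
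\]
\end{lemma}
\begin{proof}
The forecaster starts with uniform weights and predicts the weighted mean of $\cG$. After each round, it makes an exponential update for the square loss with rate $\eta=1/(8B^2)$, and then mixes with the uniform distribution in proportion $1/T$. At the start of $I$, the weight of $g$ is at least $1/(|\cG|T)$. The loss is $\eta$-exp-concave, so each exponential update multiplies this weight by at least $\exp(\eta[(\widehat\phi^t-Y_t)^2-(g-Y_t)^2])$, where functions are evaluated at $z_t$. The mixing steps within $I$ lose at most a factor $(1-1/T)^{-(T-1)}\le e$. Hence
\[
\sum_{t\in I}\big[(\widehat\phi^t-Y_t)^2-(g-Y_t)^2\big]\le8B^2\log(e|\cG|T).
\]
With $\xi_t=Y_t-\phi(z_t)$, the summand equals $(\widehat\phi^t-\phi)^2-(g-\phi)^2-2\xi_t(\widehat\phi^t-g)$. By Hoeffding's lemma, Markov's inequality and a union bound over intervals, with probability at least $1-\delta$,
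\[
2\sum_{t\in I}\xi_t(\widehat\phi^t-g)\le\frac14\sum_{t\in I}(\widehat\phi^t-g)^2+8B^2\log(T^2/\delta)\quad\text{for all }I.
\]
Substitute $(\widehat\phi^t-g)^2\le2(\widehat\phi^t-\phi)^2+2a^2$ and rearrange.
\end{proof}

\begin{lemma}\label{lem:cake}
Suppose that the real numbers $a_1,\dots,a_n$ sum to at most $B\ge0$ on every interval. Then for all $w_1,\dots,w_n\ge0$, we have $\sum_tw_ta_t\le B\big(w_1+\sum_{t<n}(w_{t+1}-w_t)_+\big)$.
\end{lemma}
\begin{proof}
For $x>0$, the set $\{t:w_t>x\}$ is a disjoint union of $\one{w_1>x}+\sum_{t<n}\one{w_t\le x<w_{t+1}}$ intervals. Sum $a_t$ over this set and integrate over $x$.
\end{proof}

\subsection{Hardness from Individual Levels}

The next lemma adds up the costs of the levels, while requiring an indistinguishability argument for only one level at a time. Consider random strings $\theta$ and $(i_t,b_t)_{t\le T}$ in $\Theta$, and an integer $n\ge1$. Say that episode $t$ \emph{exposes} level $k$ if $\theta_{1:k}\preceq i_t$. Let $\tau_k$ be the time of the $n$th exposure of level $k$, or $\infty$ if there are fewer than $n$. Let $Z_k=(\theta,(i_t,b_t)_{t\le\tau_k\wedge T})$.

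\begin{lemma}\label{lem:levels}
Let $\Prob$ be the law of these strings. Suppose that for every integer $0\le k\le L/2$ there is a law $\Prob_k$ with two properties.
\begin{enumerate}
\item Under $\Prob_k$, the string $\theta_{k+1:L}$ is uniform and independent of $(\theta_{1:k},(i_t,b_t)_{t\le T})$.
\item The laws of $Z_k$ under $\Prob$ and $\Prob_k$ are within $1/32$ in total variation.
\end{enumerate}
If $3\le\ell\le L/2$ and $T\le nL/16$, then $\Prob(b_t\sim\theta)\le1/2$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $N_k$ count the times $t\le\tau_k\wedge T$ with $k_\theta(i_t)=k$. Then $N_k\in[0,n]$ is a function of $Z_k$, and $\sum_kN_k\le T$. Hence some $k\le L/2$ has $\E N_k\le2T/L\le n/8$. For this $k$, we get $\E_kN_k\le n/8+n/32=5n/32$.

An exposure at time $t\le\tau_k\wedge T$ is counted by $N_k$ exactly when bit $k+1$ of $i_t$ differs from $\theta_{k+1}$. Under $\Prob_k$, the bit $\theta_{k+1}$ is a fair coin independent of $\theta_{1:k}$ and of all the $i_t$. Therefore $\E_kN_k\ge\frac n2\Prob_k(\tau_k\le T)$, which gives $\Prob_k(\tau_k\le T)\le5/16$. Since $k\le L-\ell$, we also have $\Prob_k(b_t\sim\theta)=2^{-\ell}\le1/8$. The event $\{\tau_k\le T\}\cup\{b_t\sim\theta\}$ is determined by $Z_k$, so its probability under $\Prob$ is at most $5/16+1/8+1/32<1/2$.
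\end{proof}

\section{Proofs from Section~\ref{sec:main} and Section~\ref{sec:discussion}}

\subsection{The Hard Instances}

A randomized policy is a mixture of deterministic ones. We may therefore assume that the algorithm plays deterministic policies, chosen from the history and a random seed.

\begin{proof}[Proof of Proposition~\ref{prop:keyed}]
\emph{Completeness and entropy.} The action $b=j$ maximizes $f_j$ in every state. The maximum is $\frac12+\Delta$ at $\bot$, $\eps y_j$ at a signal state $y$, and $\eps$ at a door state. In $M_{\theta,K}$, we therefore have
\[
\cT_30=f_\theta,\qquad\cT_2f_\theta=g_0,\qquad\cT_2f_j=g_{u,K_j}\ \text{ with }u=\theta_{1:k_\theta(j)}\quad(j\ne\theta).
\]
The last identity uses that $k_\theta(j)\le k_\theta(i)$ if and only if $u\preceq i$. Since $\E_x\chi_\kappa(x)=0$ for $\kappa\ne0$, we have $\cT_1g=V^\star$ for all $g\in\cQ_2$. This proves completeness. It also shows that $V(Q)=V^\star=f^M(\pi_M)$ for all $Q$ and $M$, and that all actions at layers 1 and 2 are optimal.

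The class $\cQ_2$ has at most $2^{L+m}$ elements, all within $\eps\rho$ of $g_0$. The class $\cQ_3$ has at most $2^L$ elements and diameter at most $\max\{\eps,\Delta\}$, and $\|f_j-f_{j'}\|_\infty\le\eps$ when $j\sim j'$. The entropy bound follows.

\emph{The optimistic DEC.} Fix $\mu$ and $M=M_{\theta,K}$. Let $W$ be the set of hypotheses $(V^\star,g,f_j)$ with $j\ne\theta$, and let $w=\mu(W)$. The policy $\pi^Q$ is optimal if $Q\notin W$, and otherwise loses at most $\Delta+2q\eps$.

Let $W_1\subseteq W$ contain the hypotheses for which $g=g_{u,K_j}$ for some $u$, and let $W_0=W\setminus W_1$. Take $Q=(V^\star,g,f_j)$ and $Q'=(V^\star,g',f_{j'})$ with $k_\theta(j')\le k_\theta(j)$.
\begin{itemize}
\item Suppose that $Q,Q'\in W_0$. With probability $q$, the policy $\pi^Q$ reaches a test state $(j,x)$, where $\cT_2f_{j'}=\frac\eps2(1+\rho\chi_{K_{j'}}(x))$. The function $g'(j,\cdot)-\frac\eps2$ is zero or a multiple of a different character. By orthogonality, $D^{\pi^Q}(Q'\,\|\,M)\ge q\eps^2\rho^2/4$.
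\item Suppose that $Q,Q'\in W_1$. With probability $q$, the policy $\pi^Q$ reaches the door $v=\theta_{1:k_\theta(j)+1}$. This is a prefix of $\theta$ but not of $j'$, so $|f_{j'}(v,b)-f_\theta(v,b)|=\eps$ for all $b$. Hence $D^{\pi^Q}(Q'\,\|\,M)\ge q\eps^2$.
\end{itemize}
Given that two independent draws from $\mu$ lie in the same one of these sets, the inequality $k_\theta(j')\le k_\theta(j)$ holds with probability at least $1/2$, by symmetry. Thus
\begin{equation}\label{eq:decouple}
\E_{\pi\sim p_\mu}\E_{Q'\sim\mu}D^\pi(Q'\,\|\,M)\ge\frac{\sigma^2}8\big(\mu(W_0)^2+\mu(W_1)^2\big)\ge\frac{\sigma^2w^2}{16}.
\end{equation}
Maximizing $(\Delta+2q\eps)w-\gamma\sigma^2w^2/16$ over $w$ proves the second claim.

\emph{A null model for each level.} Draw $\theta$ and all keys independently and uniformly. Let $i_t$ be the string that $\pi^t$ plays at layer 1, and let $b_t$ be the string that it would play at $\bot$ in layer 3. We apply Lemma~\ref{lem:levels} with $n=\lfloor m/(4q\rho^2)\rfloor\ge m/(8q\rho^2)$. Our assumptions give $T\le nL/16$ and $\ell\ge13$.

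Fix $k\le L/2$. Define $\Prob_k$ by running the same algorithm with three changes to the environment:
\begin{itemize}
\item $y_j$ is a fair coin whenever $k_\theta(j)\ge k$;
\item the door string is empty whenever $k_\theta(i)\ge k$;
\item the reward is $\mathrm{Ber}(1/2)$ at $\bot$ and zero at signal states.
\end{itemize}
Every door state $v$ that can be reached is a prefix of $\theta_{1:k}$, and its reward is $\eps\one{v\preceq b}$. The modified environment thus depends on $\theta$ only through $\theta_{1:k}$. This is the first condition of the lemma.

\emph{The likelihood ratio.} Let $\Theta_k=\{j\ne\theta:k_\theta(j)\ge k\}$ and $\tau=\tau_k\wedge T$. Condition on $\theta$, the seed, and the keys $K_j$ for $j\notin\Theta_k$. Then $\tau$ is a stopping time, and the null law of the transcript does not involve the remaining keys. For $j\in\Theta_k$ and $\kappa\in\cK$, define
\[
F_{j,\kappa}=\prod_{\substack{t\le\tau:\ \text{test episode}\\k_\theta(j)\le k_\theta(i_t)}}\big(1+\rho\chi_\kappa(x_t)(2y_{t,j}-1)\big),\qquad
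F_\bot=\prod_{\substack{t\le\tau:\ \text{idle episode}\\b_t\sim\theta}}\big(1+2\Delta(2r_3^t-1)\big).
\]
Let $\Gamma_j$ be the set of $\kappa$ such that $(j,\kappa)$ was the first action of a door episode up to time $\tau$. Let $A$ be the event that $\theta$ was not played at a signal state up to time $\tau$.

Given all keys, on each stopped transcript of positive null probability, the ratio of the true probability to the null probability is at least $F_\bot\mathbf 1_A\prod_{j\in\Theta_k}F_{j,K_j}\one{K_j\notin\Gamma_j}$. After averaging over the independent keys indexed by $\Theta_k$, the ratio is at least
\[
F_\bot\mathbf 1_A\prod_{j\in\Theta_k}F_j,\qquad\text{where }F_j=\frac1{|\cK|}\sum_{\kappa\notin\Gamma_j}F_{j,\kappa}.
\]
Total variation equals the null expectation of $(1-\text{ratio})_+$. Also, $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$ for $a_i\ge0$. The distance between the two laws of $Z_k$ is therefore at most
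\begin{equation}\label{eq:tv}
\E_k(1-F_\bot)_++\Prob_k(A^c)+\E_k\sum_{j\in\Theta_k}(1-F_j)_+.
\end{equation}

\emph{Bounding the three terms.} Under $\Prob_k$, the last $\ell$ bits of $\theta$ are independent of the seed and the transcript. Hence $\Prob_k(A^c)\le qT2^{-\ell}\le2^{-13}$. Next, $F_\bot$ is a positive martingale of mean one, stopped at $\tau$, and so is a probability density with respect to $\Prob_k$. Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le\frac83\Delta^2$, Pinsker's inequality gives
\[
\E_k(1-F_\bot)_+\le\sqrt{\tfrac12\E_k[-\log F_\bot]}\le\sqrt{\tfrac43T\Delta^22^{-\ell}}\le2^{-6}.
\]
For the last term, condition on $\theta$ and fix $j\in\Theta_k$. Under $\Prob_k$, each episode is a test episode with probability $q$, in which case $x_t$ and $y_{t,j}$ are independent and uniform. The factor that episode $t$ contributes to $F_{j,\kappa}$ has conditional mean one. Its factor in $F_{j,\kappa}F_{j,\kappa'}$ has conditional mean
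\[
1+q\rho^2\,\one{\kappa=\kappa'}\,\one{k_\theta(j)\le k_\theta(i_t)}.
\]
The last indicator vanishes unless episode $t$ exposes level $k$, which happens at most $n$ times up to $\tau$. Optional stopping now gives
\[
\E_kF_{j,\kappa}=1,\qquad\E_k[F_{j,\kappa}F_{j,\kappa'}]=1\quad(\kappa\ne\kappa'),\qquad\E_kF_{j,\kappa}^2\le G,
\]
where $G=(1+q\rho^2)^n\le e^{m/4}\le2^{m/2}$. So the average of $F_{j,\kappa}$ over all $\kappa$ has variance at most $G/|\cK|$. Using Cauchy--Schwarz and $\E_k|\Gamma_j|\le qT$,
\[
\E_k(1-F_j)_+\le\E_k\Big|1-\frac1{|\cK|}\sum_\kappa F_{j,\kappa}\Big|+\frac1{|\cK|}\E_k\sum_{\kappa\in\Gamma_j}F_{j,\kappa}\le(1+\sqrt{qT})\sqrt{G/|\cK|}.
\]
We have $qT\le2^\ell\le2^{L/2}$, $|\cK|\ge2^{m-1}$ and $m\ge8L$. Summing over at most $2^L$ values of $j$ gives at most $2^L\cdot2^{1+L/4}\cdot2^{1/2-2L}\le3\cdot2^{-13}$. The total in \eqref{eq:tv} is below $1/32$, as required.

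\emph{Conclusion.} Lemma~\ref{lem:levels} gives $\Prob(b_t\not\sim\theta)\ge1/2$ for every $t$. A policy with $b_t\not\sim\theta$ loses at least $(1-2q)\Delta\ge\Delta/2$, so the expected regret is at least $\Delta T/4$.

An estimator combined with the rule $p_{\mu^t}$ is itself an algorithm, and it satisfies $\E[\mu^t(W)]=\Prob(b_t\ne\theta)\ge1/2$. The optimism term in $\OptEst_\gamma$ vanishes identically. By \eqref{eq:decouple} and Jensen's inequality, the expected error is at least $\sigma^2T/64$. Both bounds hold on average over the prior, and hence for some model.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Completeness holds because $f_\theta\in\cQ$. The class has diameter at most $\Delta+\lambda$, and $\|f_j-f_{j'}\|_\infty\le\lambda$ when $j\sim j'$. This gives the entropy bound. Every hypothesis predicts the optimal value $\frac12+\lambda+\Delta$.

Let $W_0=\{j<\theta:j\not\sim\theta\}$, $W_1=\{j>\theta\}$ and $w=\mu(W_0\cup W_1)$. Actions outside these sets are optimal, so $p_\mu$ loses at most $(\Delta+\lambda)w$. We claim that $|f_{j'}(j)-f_\theta(j)|\ge\lambda$ when $j'\le j$ both lie in $W_0$, and when $j\le j'$ both lie in $W_1$. If $j=j'\in W_0$, the difference is $\Delta$. In the other cases the threshold terms differ by $\lambda$, and the remaining terms differ by $0$ or by $\Delta\ge2\lambda$. This proves the claim. As in \eqref{eq:decouple}, the expected divergence under $p_\mu$ is at least $\lambda^2w^2/4$, and maximizing over $w$ gives the bound on $\odec_\gamma$.

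Apply Lemma~\ref{lem:levels} with $\theta$ uniform, $i_t=b_t$ the action played, and $n=\lfloor2^{-13}/\lambda^2\rfloor\ge2^{-14}/\lambda^2$. Under $\Prob_k$, let the mean reward be $\frac12+\lambda\one{b_{1:k}\le\theta_{1:k}}$. Its squared difference from $f_\theta(b)$ is at most $\lambda^2\one{\theta_{1:k}\preceq b}+\Delta^2\one{b\sim\theta}$, since the two discrepancies have opposite signs. All means lie in $[\frac12,\frac34]$. By the chain rule, the laws of the stopped transcript, joint with $\theta$ and the seed, satisfy
\[
\mathrm{KL}(\Prob_k\,\|\,\Prob)\le6\big(n\lambda^2+T\Delta^22^{-\ell}\big)\le6\cdot2^{-12}.
\]
Pinsker's inequality bounds their total variation by $1/32$. Thus $\Prob(b_t\not\sim\theta)\ge1/2$ for all $t$. Any such action loses at least $\Delta$ and lies in $W_0\cup W_1$, so both bounds follow as before.
\end{proof}

\subsection{The Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
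Every estimator has $\OptEst_\gamma\le(H+1)T$, so we may assume $\est_T(\cE)<T$. Take $\alpha_0$ that attains the infimum in $\est_T(\cE)$ within a factor of two, and round $\max\{\alpha_0,T^{-1/2}\}$ up to a number $\alpha=2^{-J}$. Then $J\lesssim\log T$ and $T\alpha^2+\cE(\alpha)\Psi(\alpha)\lesssim\est_T(\cE)$. If $J=0$, the trivial bound suffices. Otherwise, run the estimator of Section~\ref{sec:alg}.

Write $\cT_h=\cT_h^{M^\star}$. Let $c^\star$ be a leaf within $\alpha$ of the optimal value function, and let $v^\star=V(Q^{c^\star})\ge f^{M^\star}(\pi_{M^\star})-1/T$. For $Q\in\cQ$, put
\[
D_t(Q)=\frac1H\sum_{h=1}^H(Q_h-\cT_hQ_{h+1})^2(z_h^t)\in[0,1].
\]
Bellman operators are nonexpansive in the supremum norm. Hence $D_t(c^\star)\le4\alpha^2$, and $D_t(Q^c)\le2D_t(c)+8\alpha^2$ for every leaf $c$.

\emph{Step 1: Regression.} The conditional mean of $Y^t_{u,h}$ is $\phi_{u,h}(z_h^t)$, where $\phi_{u,h}=\cT_hu_{h+1}$ at the root and $\phi_{u,h}=\cT_hu_{h+1}-\cT_hu^-_{h+1}$ elsewhere. By completeness, $\phi_{u,h}$ is within $2\alpha$ of one of the at most $2e^{2\cE_J}$ experts. Let $e_t(u)=\frac1H\sum_h(\widehat\phi^t_{u,h}-\phi_{u,h})^2(z_h^t)$. Apply Lemma~\ref{lem:regression} with a union bound over the $H$ layers and the at most $(J+1)e^{\cE_J}$ nodes. With probability at least $1-\delta/2$, for an absolute constant $C$,
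\begin{equation}\label{eq:good}
\sum_{t\in I}\big(e_t(u)-12\alpha^2\big)\le C4^{-j}\Lambda\qquad\text{for all }j,\ u\in C_j\text{ and intervals }I.
\end{equation}
We work on this event. The increments telescope, so $\sum_j\phi_{c[j],h}=\cT_hc_{h+1}$ for every leaf $c$. With $\bar e_t(c)=(J+1)\sum_{j=0}^Je_t(c[j])$, Cauchy--Schwarz gives
\begin{equation}\label{eq:compare}
\widehat D_t(c)\le2D_t(c)+2\bar e_t(c),\qquad D_t(c)\le2\widehat D_t(c)+2\bar e_t(c).
\end{equation}
The clipping in $\widehat D_t$ does not affect the second inequality, because each true squared error is at most one.

\emph{Step 2: A run with threshold $v\le v^\star$ never fails.} Such a run keeps $c^\star$. On any initial segment $I$ of the run, \eqref{eq:good} and \eqref{eq:compare} give $\sum_{t\in I}\widehat D_t(c^\star)\lesssim J^2S$. Apply \eqref{eq:hedge} at each ancestor of $c^\star$. Since $\eta_j\le1/J$ and $\cE_j/\eta_j=JS$,
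\[
\sum_{t\in I}\widehat D_t(\mathrm{root})\le(1+1/J)^J\Big(\sum_{t\in I}\widehat D_t(c^\star)+J^2S\Big)\le R
\]
when $C_R$ is large enough.

\emph{Step 3: Every run has small error.} Consider any run, occupying an interval $I$. The stopping rule ensures that $\sum_{t\in I}\widehat D_t(\mathrm{root})\le R+1$. Let $\nu_t(u)$ be the probability that the descent in episode $t$ passes through $u$. Every normalizing factor in the exponential updates is at most one, so for a kept node $u\in C_j$,
\[
\nu_{t+1}(u)\ge\nu_t(u)\Big(1-\sum_{i=1}^j\eta_i\widehat D_t(u[i])\Big).
\]
For each $i\le j$, we have $\sum_{u\in C_j}\nu_t(u)\widehat D_t(u[i])=\widehat D_t(\mathrm{root})$ and $\eta_i\le\eta_j$. Therefore
\[
\sum_{u\in C_j}(\nu_{t+1}(u)-\nu_t(u))_+=\sum_{u\in C_j}(\nu_t(u)-\nu_{t+1}(u))_+\le\frac{\cE_j}S\,\widehat D_t(\mathrm{root}).
\]
The total movement at depth $j$ during the run is thus $O(J^2\cE_j)$. Apply Lemma~\ref{lem:cake} to each node, with $a_t=e_t(u)-12\alpha^2$ and $w_t=\nu_t(u)$. This yields
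\[
\sum_{t\in I}\sum_{u\in C_j}\nu_t(u)e_t(u)\lesssim T\alpha^2+J^2\Lambda4^{-j}\cE_j\le T\alpha^2+J^2\Lambda\Psi(\alpha).
\]
Let $X_t=\E_{Q\sim\mu^t}D_t(Q)$. Summing over $j$ and using \eqref{eq:compare}, we get
\[
\sum_{t\in I}X_t\lesssim R+J^2T\alpha^2+J^4\Lambda\Psi(\alpha).
\]
For $C_U$ large enough, we conclude that $2H\sum_{t\in I}X_t\le U$ and $U\ge1$.

\emph{Step 4: Summing over runs.} The conditional mean of $HX_t$ is $\E_{\pi\sim p^t}\E_{Q\sim\mu^t}D^\pi(Q\,\|\,M^\star)$. Define the \emph{cost} of a run with threshold $v$ on the interval $I$ to be $U+|I|(v^\star-v)/\gamma$. By \eqref{eq:conc} and Step 3, with total probability at least $1-\delta$,
\[
\OptEst_\gamma\le\sum_{\text{runs}}\mathrm{cost}+2H\log(2/\delta)+1.
\]
By Step 2, the gap $\bar v-v^\star$ stays in $[0,1]$ and never increases. A run of width $1$ has threshold at most zero and cannot fail, so $\omega\le1$ throughout. A run that reaches its time limit has $\omega\ge2\gamma U/T$, so $\omega\ge1/T$ throughout. Every run has $v^\star-v\le\omega$, and hence costs at most $3U+1\le4U$. A failed run has $v>v^\star$ and costs at most $U$.

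The width starts at its largest value and changes by factors of two. Pair each failure, which raises the width from some $\omega/2$ to $\omega$, with the most recent run that lowered it from $\omega$ to $\omega/2$. At most $1+\log_2T$ runs are unpaired, including the last one. There are two kinds of pair.
\begin{itemize}
\item The earlier run started with gap at least $2\omega$. Its threshold then exceeds $v^\star$ by at least $\omega$, so it costs at most $U-2U=-U$. The pair costs at most zero.
\item The earlier run started with gap below $2\omega$. Just before the failure, the gap lies in $(\omega/2,2\omega)$, and the failure reduces it by $\omega/2$. So a gap larger than $1/T$ shrinks by a factor of at least $4/3$. This happens at most $1+\log_{4/3}T$ times.
\end{itemize}
The total cost is therefore $O(U\log T)$. Finally, $U\lesssim H\log^4(T)\log(HT/\delta)\cdot\est_T(\cE)$.
\end{proof}

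To derive \eqref{eq:regupper}, let $B$ be the bound of Theorem~\ref{thm:upper} with $\delta=1/T$. If $B\le dT$, apply Theorem~\ref{thm:source} with $\gamma=\sqrt{dT/B}\ge1$. Otherwise, use $\Reg\le T\le\sqrt{dTB}$.

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $E=\est_T(\cE)$. Let $A_0$ be a large absolute constant, and let $A_1$ be large relative to $A_0$.

Suppose first that $E\le A_1\log T$. Take the two-armed bandit whose reward vector is $(1,0)$ or $(0,1)$, with $\cQ$ consisting of these two vectors. The optimism term vanishes, and the error in the first episode is $1/2$ on average. This suffices.

Otherwise, put $\alpha=\sqrt{E/(2T)}<1$. By the definition of $E$, we have $\cE(\alpha)\Psi(\alpha)\ge E/2$. So some $\eps\in[\alpha,1]$ satisfies $\eps^2\cE(\eps)\cE(\alpha)\ge E/3$.

\emph{Case 1: $\cE(\eps)\ge A_0\log T$.} Use the keyed instance with this $\eps$ and
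\[
L=\lfloor\cE(\eps)/16\rfloor,\quad\ell=\lfloor L/2\rfloor,\quad m=8\lfloor\cE(\alpha)/16\rfloor,\quad\rho=\alpha/\eps,\quad q=1/4,\quad\Delta=0.
\]
Its entropy is zero for $r\ge\eps$, at most $L\le\cE(r)$ for $\alpha\le r<\eps$, and at most $2L+m\le\cE(r)$ for $r<\alpha$. We have $m\ge8L$ and, by the choice of $A_0$, $2^\ell\ge2^{13}(1+T)$. Moreover, $Lm/(q\rho^2)\gtrsim E/\alpha^2=2T$. Proposition~\ref{prop:keyed} therefore applies to the first $T'$ episodes, where $T'=\min\{T,\lfloor Lm/(128q\rho^2)\rfloor\}\gtrsim T$. It gives error at least $\alpha^2T'/256\gtrsim E$. Later episodes contribute nonnegative error.

\emph{Case 2: $\cE(\eps)<A_0\log T$.} Then $\cE(\alpha)\ge E/(3A_0\log T)$. Use the threshold instance with
\[
L=\lfloor E/(6A_0\log T)\rfloor,\quad\ell=\lfloor L/2\rfloor,\quad\lambda=2^{-9}\sqrt{L/T},\quad\Delta=2\lambda.
\]
Since $3\lambda\le\alpha$, its entropy is zero for $r\ge\alpha$ and at most $2L\le\cE(r)$ for $r<\alpha$. Since $T\Delta^2\le L$, the conditions of Proposition~\ref{prop:threshold} hold by the choice of $A_1$. The error is at least $\lambda^2T/16\gtrsim E/\log T$.
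\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The upper bound follows from \eqref{eq:rates}, \eqref{eq:regupper} and $\Reg\le T$. For the lower bound, let $T$ be large in terms of $\beta$, and set
\[
\ell=\lceil\log_2(2^{14}T)\rceil,\qquad r_0=\min\{1/4,(2\ell)^{-1/\beta}\}.
\]
Then $\ell\le r^{-\beta}/2$ for $r<r_0$, and the conditions on $2^\ell$ in both propositions hold. For large $T$, both choices of $L$ below satisfy $\ell\le L/2$. We prove one bound for each term in $\zeta(\beta)$.

First, take the keyed instance with
\[
\eps=T^{-1/(2\beta)},\quad L=\lfloor\sqrt T/20\rfloor,\quad m=8L,\quad\rho=1,\quad q=2^{-15},\quad\Delta=\min\{\sqrt{dq}\,\eps/4,\ r_0\}.
\]
For $r<\eps$, we have $2L+m\le\sqrt T/2\le r^{-\beta}/2$, so the entropy is at most $r^{-\beta}$ for all $r$. Also, $\gamma\cdot\odec_\gamma\le4(\sqrt d/4+2\sqrt q)^2\le d$. Since $L^2\ge T/1600$, we have $Lm/(128q)=2^{11}L^2\ge T$. Every algorithm thus has worst-case regret at least
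\[
\Delta T/4\gtrsim\min\{\sqrt d\,T^{1-1/(2\beta)},\ r_0T\}.
\]

Second, take the threshold instance with
\[
L=\lfloor T^{\beta/(\beta+2)}/2\rfloor,\qquad\lambda=2^{-9}\sqrt{L/T},\qquad\Delta=\min\{\sqrt d\,\lambda,r_0\}-\lambda.
\]
We have $\Delta\ge2\lambda$ because $d\ge9$ and $T$ is large. Since $\lambda\le T^{-1/(\beta+2)}$, we have $L\le r^{-\beta}/2$ for $r<\lambda$, so the entropy is again at most $r^{-\beta}$. Proposition~\ref{prop:threshold} gives $\odec_\gamma\le d/\gamma$ and worst-case regret at least
\[
\Delta T/2\gtrsim\min\{\sqrt d\,T^{(\beta+1)/(\beta+2)},\ r_0T\}.
\]
Since $1/r_0$ is polylogarithmic in $T$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take the keyed instance with
\[
L=\lfloor(\log_2N)/10\rfloor,\quad\ell=\lfloor L/2\rfloor,\quad m=8L,\quad\eps=\rho=1,\quad q=L^2/(16T),\quad\Delta=\sqrt{dq}/4.
\]
Then $|\cQ|\le2^{10L}\le N$ and $T=Lm/(128q)$. Since $T\ge4dL^2$, we have $dq\le1/64$. The parameters are therefore admissible, and $\gamma\cdot\odec_\gamma\le4(\sqrt d/4+2\sqrt q)^2\le d$. Next, $T(\Delta^2+q)\le dL^2$, while $2^\ell\gtrsim N^{1/20}$ and $d\le N^{1/40}$. So the condition on $2^\ell$ holds for large $N$. Proposition~\ref{prop:keyed} gives regret at least $L\sqrt{dT}/64$ and estimation error at least $qT/64=L^2/1024$.
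\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
With deterministic transitions, $Y^t_{u,h}=\phi_{u,h}(z_h^t)$ at every node other than the root. The loss $\widehat D_t$ is computed after the episode, so we may use these observed values in place of the forecasts. Then $e_t(u)=0$ away from the root, and by \eqref{eq:good} the root contributes $O(T\alpha^2+\Lambda)$ in each run. Step 3 in the proof of Theorem~\ref{thm:upper} now holds with $\Psi$ replaced by $1$. The remaining steps are unchanged once the same replacement is made in the choice of $\alpha$ and $U$.

The regret upper bound follows as in \eqref{eq:regupper}. The lower bound is given by the threshold instance in the proof of Theorem~\ref{thm:poly}, which is valid for every $\beta>0$.
\end{proof}

\end{document}
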